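# Finite Termination and Tight Complexity of a Trust-Region Method for Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trust region method of Zhao, Li and Wen for tabular policy optimization, which combines a total variation constraint with a ratio test and an adaptive radius. Its objective values are known to converge to the optimum. We prove that the unmodified method reaches an exactly optimal policy, within a number of iterations that does not depend on the rewards or the transition probabilities. Let $n$ be the number of states, $m$ the number of state-action pairs and $p_0$ the smallest initial probability, and fix the discount factor and the initial radius. Arbitrary exact subproblem solutions give $O(m/p_0)$ iterations. If the subproblem is solved by sorting and the shrinking factor exceeds the acceptance threshold, the bound becomes $O(nm\log(2/(np_0)))$. It is $O(n\log(2/p_0))$ if, in addition, each state has a bounded number of actions. We construct instances that attain both logarithmic bounds up to constant factors, and we show that the factor $1/p_0$ cannot be avoided in general.

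## 1. Introduction

In reinforcement learning, an agent seeks a policy that maximizes its expected discounted reward in a Markov decision process (MDP). Policy-based methods evaluate the current policy, build a local model of the objective, and move to a policy that the model prefers. Since the model is reliable only nearby, the step has to be limited. Conservative policy iteration [7] does so by mixing policies. Trust region policy optimization (TRPO) [14] bounds the average divergence between consecutive policies.

Much of the convergence theory concerns methods in which a penalty replaces this constraint. Sublinear global rates were proved in [2, 15], and linear rates in [3, 16]. Projected policy gradient terminates finitely, with a bound that involves the gap between optimal and nonoptimal actions [9]. For a fixed discount factor, Ju and Lan [6] designed step sizes that make policy mirror descent strongly polynomial. Nanda and Chen [10] recently proved a distribution-free linear rate for natural policy gradient, and finite termination for an averaged form of policy iteration. These termination results extend the bounds for policy iteration and the simplex method in [5, 13, 17]. A constraint can behave quite differently from a penalty [8], and none of these analyses covers the rejection of steps by a ratio test.

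Zhao, Li and Wen [18] placed the TRPO subproblem in the classical trust region framework, where the ratio of actual to predicted increase governs both acceptance and the radius. Their main theorem treats unparameterized policies and the total variation (TV) distance. It states that the largest policy advantage has limit inferior zero and that the objective converges to its optimal value. It gives no rate, and their lower bound on the radius deteriorates near the optimum. We know of no later complexity bound for this method.

In this paper, we prove finite termination for the same method and determine its worst-case iteration count for a fixed discount factor. Write $H=1/(1-\gamma)$ for the effective horizon. Apart from a logarithmic term in the initial radius, every run ends after $O(mH\log(2H)/p_0)$ iterations. Under a mild condition on the solver and the parameters, this improves to
$$O\Big(nmH\log(2H)\,\log\frac{2}{np_0}\Big).$$
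The radius can repeatedly fall to order $p_0$, so this second bound does not follow from a lower bound on the radius. The main point is that a rejection forces the next accepted step to make substantial progress in the maximum norm, however little it raises the objective. We show that the second bound is tight jointly in $n$, $m$ and $p_0$ over a wide range. With a bounded number of actions and $p_0\le n^{-2}$, the worst case is $\Theta(n\log(1/p_0))$ for every fixed discount factor. All results assume exact evaluations, as does the theorem of [18]. We do not claim that the dependence on $H$ is sharp.

Section 2 fixes the notation and recalls related bounds. Section 3 states the method and proves the upper bounds. Section 4 constructs the worst-case instances.

## 2. Preliminaries

### 2.1. Notations

The MDP has a set $\mathcal S$ of $n$ states, finite action sets $\mathcal A(s)$, transition probabilities $P$, rewards $r$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho_0$. We put
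$$m=\sum_s|\mathcal A(s)|,\qquad q=\max_s|\mathcal A(s)|,\qquad H=\frac1{1-\gamma},\qquad p_0=\min_s\rho_0(s).$$
We assume $q\ge2$ and, as in [18], $p_0>0$. Note that $p_0\le1/n$.

For a stochastic policy $\pi$, let $P_\pi$ be its transition matrix, $V_\pi$ and $Q_\pi$ its value functions, and $A_\pi=Q_\pi-V_\pi$ its advantage function. Its unnormalized discounted visitation frequency is $\rho_\pi^T=\rho_0^T(I-\gamma P_\pi)^{-1}$. We call $\rho_\pi(s)\pi(a|s)$ the *mass* of the pair $(s,a)$. Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ is the maximum norm.

### 2.2. The optimization model

The objective is $\eta(\pi)=\rho_0^TV_\pi$. Given $\pi$ and a second policy $\tilde\pi$, set $b_{\tilde\pi}(s)=\sum_a\tilde\pi(a|s)A_\pi(s,a)$. The surrogate function is $L_\pi(\tilde\pi)=\eta(\pi)+\rho_\pi^Tb_{\tilde\pi}$. The performance difference identity [7] reads
$$V_{\tilde\pi}-V_\pi=(I-\gamma P_{\tilde\pi})^{-1}b_{\tilde\pi}.\tag{2.1}$$
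The predicted and actual increases are therefore
$$\operatorname{pred}(\tilde\pi)=\rho_\pi^Tb_{\tilde\pi},\qquad \operatorname{ared}(\tilde\pi)=\rho_0^T(V_{\tilde\pi}-V_\pi)=\rho_{\tilde\pi}^Tb_{\tilde\pi}.\tag{2.2}$$

Let $V^*$ and $Q^*$ be the optimal value functions [12], and let $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$. Applying (2.1) at an optimal policy gives
$$V^*(s)-V_\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\Delta(s_t,a_t)\,\Big|\,s_0=s\Big].\tag{2.3}$$
We measure the error of $\pi$ by
$$E(\pi)=\max\{\|V^*-V_\pi\|,\ \Delta_\pi\},\qquad \Delta_\pi=\max\{\Delta(s,a):\pi(a|s)>0\}.$$
A policy is optimal exactly when $E(\pi)=0$, and (2.3) yields
$$\Delta_\pi\le E(\pi)\le H\Delta_\pi.\tag{2.4}$$
The stationarity measure of [18] is $\mathbb A^*_\pi=\sum_s\rho_\pi(s)\max_aA_\pi(s,a)$. It is at most $HE(\pi)$, because $A_\pi(s,a)\le V^*(s)-V_\pi(s)$.

### 2.3. Related algorithms

Howard's policy iteration switches every state to a greedy action, while the simplex method switches only a state of largest advantage. Improving on [5, 17], Scherrer [13] bounded their iteration counts by $O(mH\log(2H))$ and $O(nmH\log(2H))$, respectively. We borrow two ideas from these papers. One is that a sufficient drop in the error eliminates an action. The other, due to Scherrer, is to charge steps to value increases at single states.

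The trust region method is not faster than Howard's method in the worst case, as Section 4 shows. Its analysis needs further arguments because a step may move only a tiny amount of probability, or be rejected altogether.

## 3. Finite Termination of the Trust Region Method

### 3.1. Algorithmic Framework

Fix parameters $0<\beta_0<\beta_1<1$ and $0<\gamma_3<\gamma_2\le1<\gamma_1$. (The proof in [18] also uses $\beta_1<1$.) Unless stated otherwise, constants in $O$, $\Omega$ and $\Theta$ depend only on these parameters.

**Algorithm 1** [18]. Start from any policy $\pi_0$ and radius $\delta_0>0$. For $k=0,1,\dots$, while $\pi_k$ is not optimal:

1. Compute an exact solution $\tilde\pi_k$ of
$$\max_\pi\ L_{\pi_k}(\pi)\quad\text{s.t.}\quad\sum_s\rho_{\pi_k}(s)\,D_{TV}\big(\pi_k(\cdot|s),\pi(\cdot|s)\big)\le\delta_k,\tag{3.1}$$
where $D_{TV}$ is half the $\ell_1$ distance.
2. Compute $r_k=\operatorname{ared}(\tilde\pi_k)/\operatorname{pred}(\tilde\pi_k)$.
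3. If $r_k\ge\beta_0$, accept the step and set $\pi_{k+1}=\tilde\pi_k$. Otherwise reject it and set $\pi_{k+1}=\pi_k$.
4. Set $\delta_{k+1}$ to $\gamma_1\delta_k$ if $r_k\ge\beta_1$, to $\gamma_2\delta_k$ if $\beta_0\le r_k<\beta_1$, and to $\gamma_3\delta_k$ otherwise.

Let $K$ be the number of iterations, including the rejected ones. Define the *gain* of a pair by
$$g_\pi(s,a)=\max_{a'}Q_\pi(s,a')-Q_\pi(s,a).$$
Actions of gain zero are called greedy. We have
$$b_{\tilde\pi}(s)=\sum_a\big(\pi(a|s)-\tilde\pi(a|s)\big)g_\pi(s,a).\tag{3.2}$$
A nonoptimal policy uses some pair of positive gain, so the denominator of $r_k$ is positive.

By (3.2), problem (3.1) is a fractional knapsack problem, and the following *sorting rule* solves it exactly. List the pairs of positive gain in nonincreasing order of gain. Move their mass, in this order, to greedy actions of the same states, until a total of $\delta_k$ has been moved or the list is exhausted. Ties may be ordered arbitrarily, but the list is kept after a rejection.

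Our sharper bounds use the following condition.

**Assumption 1.**

- (a) Trial steps are nested: if iteration $k$ is rejected, then $(\pi_k-\tilde\pi_{k+1})^+\le(\pi_k-\tilde\pi_k)^+$.
- (b) $\gamma_3>\beta_0$.

Part (a) holds for the sorting rule, and hence whenever the subproblems have unique solutions. Part (b) holds for the textbook choice $\beta_0<1/4=\gamma_3$ [11, Algorithm 4.1]. Under Assumption 1 we put
$$\kappa=\min\{1-\beta_1,\ \gamma_3-\beta_0\}>0.$$

### 3.2. Theoretical Analysis

We begin with the structure of an arbitrary exact solution.

**Definition 3.1 (Residual Gain).** Let $\tilde\pi$ solve (3.1) at the policy $\pi$ with radius $\delta$. Its residual gain is
$$\lambda=\max\{g_\pi(s,a):\tilde\pi(a|s)>0\}.$$
We write $\lambda_k$ for the residual gain of $\tilde\pi_k$.

**Lemma 3.2.** *The policy $\tilde\pi$ adds probability only to greedy actions and removes it only from pairs of gain at least $\lambda$. If $\lambda>0$, the constraint is active. Consequently,*
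$$b_{\tilde\pi}(s)=\sum_a(\pi-\tilde\pi)^+(a|s)\,g_\pi(s,a),\qquad V_{\tilde\pi}\ge V_\pi+b_{\tilde\pi}\ge V_\pi,\qquad\operatorname{pred}(\tilde\pi)\ge\lambda\delta.\tag{3.3}$$

*Proof.* Suppose that $\tilde\pi(a|s)>\pi(a|s)$ for a nongreedy action $a$. Moving a little probability from $a$ to a greedy action raises $L_\pi$ and does not increase the TV distance. This contradicts optimality.

The next two claims are trivial if $\lambda=0$. Let $\lambda>0$ be attained at $(s^\circ,a^\circ)$. Moving a small probability $\xi/\rho_\pi(s^\circ)$ from $a^\circ$ to a greedy action raises $L_\pi$ by $\xi\lambda$ and the constraint value by at most $\xi$. Hence the constraint is active.

Now suppose that $\tilde\pi(a|s)<\pi(a|s)$. Return a small probability $\xi/\rho_\pi(s)$ to $a$ from an action whose probability was increased. This lowers the constraint value by $\xi$ and $L_\pi$ by $\xi g_\pi(s,a)$. The two moves together are feasible, so optimality gives $g_\pi(s,a)\ge\lambda$.

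The first formula in (3.3) now follows from (3.2), and the second from (2.1). The third holds because the constraint value equals the total mass removed. ∎

A step with small residual gain contracts the error.

**Lemma 3.3.** *We have $E(\tilde\pi)\le\min\{E(\pi),\ \gamma E(\pi)+\lambda\}$.*

*Proof.* Let $e=\|V^*-V_\pi\|$. Since $Q^*-\gamma e\le Q_\pi\le Q^*$, we have $\Delta\le g_\pi+\gamma e$, and so $\Delta_{\tilde\pi}\le\lambda+\gamma e$. Every pair used by $\tilde\pi$ is used by $\pi$ or is greedy, so also $\Delta_{\tilde\pi}\le\max\{\Delta_\pi,\gamma e\}$. Finally, (3.3) gives $V_{\tilde\pi}\ge V_\pi$ and
$$V_{\tilde\pi}(s)\ge\sum_a\tilde\pi(a|s)Q_\pi(s,a)\ge\max_aQ_\pi(s,a)-\lambda\ge V^*(s)-\gamma e-\lambda.\qquad∎$$

The next lemma bounds the actual increase of one step in terms of any smaller step contained in it. Its proof is a matrix form of the coupling argument of [7, 14]. For a single step, a related bound with the averaged TV distance appears in [1].

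**Lemma 3.4.** *Let $\tilde\pi$ solve (3.1) at $\pi$ with radius $\delta$. Let $\pi'$ solve it at $\pi$ with some radius, and suppose that $(\pi-\pi')^+\le(\pi-\tilde\pi)^+$. Then*
$$\operatorname{ared}(\tilde\pi)\ge\operatorname{pred}(\pi')-\gamma\delta\,\|V_{\pi'}-V_\pi\|.$$

*Proof.* Define the substochastic matrix
$$\underline P(s,s')=\sum_a\min\{\pi(a|s),\tilde\pi(a|s)\}\,P(s'|s,a).$$
The hypothesis implies $\pi'\ge\min\{\pi,\tilde\pi\}$. Thus $\underline P$ is bounded above by each of $P_\pi$, $P_{\tilde\pi}$ and $P_{\pi'}$. By (3.3), it also implies $0\le b_{\pi'}\le b_{\tilde\pi}$.

Put $w=(I-\gamma\underline P)^{-1}b_{\pi'}\ge0$. Comparing Neumann series in (2.1) gives $w\le V_{\tilde\pi}-V_\pi$ and $w\le V_{\pi'}-V_\pi$. Since $\rho_0^T=\rho_\pi^T(I-\gamma P_\pi)$,
$$\operatorname{ared}(\tilde\pi)\ge\rho_0^Tw=\rho_\pi^Tb_{\pi'}-\gamma\rho_\pi^T(P_\pi-\underline P)w.$$
Row $s$ of the nonnegative matrix $P_\pi-\underline P$ sums to $D_{TV}(\pi(\cdot|s),\tilde\pi(\cdot|s))$. The subtracted term is therefore at most $\gamma\delta\|w\|\le\gamma\delta\|V_{\pi'}-V_\pi\|$. ∎

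The first consequence is a ratio bound that does not deteriorate near the optimum. Put
$$\delta_*=\gamma_3(1-\beta_1)p_0,\qquad\Lambda_0=1+|\log\delta_0|.$$

**Lemma 3.5.** *Every iteration satisfies*
$$r_k\ge\frac{p_0}{p_0+\gamma\delta_k}.$$
*Moreover, $\delta_k\ge\min\{\delta_0,\delta_*\}$ for all $k$, and only $O(\Lambda_0)$ iterations have $\delta_k<\delta_*$.*

*Proof.* Since $V_{\tilde\pi_k}\ge V_{\pi_k}$, we have $\operatorname{ared}(\tilde\pi_k)\ge p_0\|V_{\tilde\pi_k}-V_{\pi_k}\|$. Lemma 3.4 with $\pi'=\tilde\pi=\tilde\pi_k$ then gives the ratio bound.

If $\delta_k\le(1-\beta_1)p_0$, it follows that $r_k\ge1/(2-\beta_1)\ge\beta_1$, so $\delta_{k+1}=\gamma_1\delta_k$. Otherwise $\delta_{k+1}\ge\gamma_3\delta_k>\delta_*$. Thus the radius grows geometrically until it reaches $\delta_*<1$, and it never falls below $\delta_*$ afterwards. ∎

The second consequence is that a poor ratio forces a large increase in value at some state.

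**Lemma 3.6.** *Suppose that Assumption 1 holds and that iteration $k$ is accepted. If $r_k<\beta_1$, or if iteration $k-1$ was rejected, then*
$$\|V_{\pi_{k+1}}-V_{\pi_k}\|\ge\kappa\lambda_k.$$

*Proof.* Denote the left side by $x$. If $r_k<\beta_1$, then Lemma 3.4 with $\pi'=\tilde\pi=\tilde\pi_k$ and (3.3) give
$$\gamma\delta_kx\ge(1-\beta_1)\operatorname{pred}(\tilde\pi_k)\ge(1-\beta_1)\lambda_k\delta_k.$$

Suppose instead that iteration $k-1$ was rejected, so that $\pi_k=\pi_{k-1}$ and $\delta_k=\gamma_3\delta_{k-1}$. The policy $(1-\gamma_3)\pi_k+\gamma_3\tilde\pi_{k-1}$ is feasible at iteration $k$. Hence $\operatorname{pred}(\tilde\pi_k)\ge\gamma_3\operatorname{pred}(\tilde\pi_{k-1})$. By nestedness, Lemma 3.4 applies with $\tilde\pi=\tilde\pi_{k-1}$ and $\pi'=\tilde\pi_k$, and we obtain
$$\frac{\beta_0}{\gamma_3}\operatorname{pred}(\tilde\pi_k)\ge\beta_0\operatorname{pred}(\tilde\pi_{k-1})>\operatorname{ared}(\tilde\pi_{k-1})\ge\operatorname{pred}(\tilde\pi_k)-\gamma\delta_{k-1}x.$$
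Since $\gamma_3>\beta_0$ and $\operatorname{pred}(\tilde\pi_k)\ge\lambda_k\gamma_3\delta_{k-1}$, this yields $\gamma x\ge(\gamma_3-\beta_0)\lambda_k$. ∎

For small action sets we also bound the number of scales at which one state can have a large error.

**Lemma 3.7.** *Fix a state $s$ and $\theta\in(0,1)$, and let $T=\lceil H\log(2/\theta)\rceil$. There are at most $8q^T/\theta$ integers $j$ for which some policy $\pi$ satisfies*
$$E(\pi)\le2^j\qquad\text{and}\qquad V^*(s)-V_\pi(s)\ge\theta2^j.$$

*Proof.* Let $\nu_t$ be the law of $(s_t,a_t)$ under the uniformly random policy started at $s$. Under any policy, the law of $(s_t,a_t)$ is at most $q^{t+1}\nu_t$.

Take $j$ and $\pi$ as in the statement. The terms with $t\ge T$ in (2.3) sum to at most $\gamma^T\|V^*-V_\pi\|\le\theta2^j/2$. Every pair used by $\pi$ has $\Delta\le2^j$. Therefore
$$\frac\theta2\le\sum_{t<T}q^{t+1}\,\mathbb E_{\nu_t}\big[2^{-j}\Delta\,\mathbf 1\{\Delta\le2^j\}\big].$$
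Sum this over all such $j$. For every number $\Delta\ge0$ we have $\sum_{j\in\mathbb Z}2^{-j}\Delta\,\mathbf 1\{\Delta\le2^j\}\le2$. The right sides thus sum to at most $2\sum_{t<T}q^{t+1}\le4q^T$. ∎

We can now prove the main theorem.

**Theorem 3.8 (Finite Termination).** *Algorithm 1 reaches an optimal policy after finitely many iterations, and the following bounds hold.*

1. *For arbitrary exact solutions of (3.1),*
$$K=O\Big(\frac{mH\log(2H)}{p_0}+\Lambda_0\Big).$$
2. *Under Assumption 1,*
$$K=O\Big(nmH\log(2H)\log\frac2{np_0}+\Lambda_0\Big).$$
3. *Under Assumption 1, with $T=\lceil H\log(8H/\kappa)\rceil$,*
$$K=O\Big(nH^2q^T\log\frac2{p_0}+\Lambda_0\Big).$$

*The convergence is also linear. For $\epsilon\in(0,1)$, the number of iterations with $E(\pi_k)>\epsilon E(\pi_0)$ obeys bounds 1 and 2, under their respective hypotheses, with $m\log(2H)$ replaced by $\log(2/\epsilon)$.*

*Proof.* Fix a finite $N$ with $1\le N\le K$ and consider iterations $0,\dots,N-1$. We bound $N$.

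*Phases.* Iteration $k$ belongs to phase $j\in\mathbb Z$ if $2^{j-1}<E(\pi_k)\le2^j$. By Lemma 3.3, each phase is an interval of iterations. Let $\Phi$ be the number of nonempty phases.

If phase $j$ is nonempty, (2.4) gives a pair with $\Delta(s,a)\le2^j<2H\Delta(s,a)$. A fixed pair satisfies this for at most $\log_2(4H)$ integers $j$. Hence
$$\Phi\le m\log_2(4H).\tag{3.4}$$

*Rejected steps.* Let $N_a$ be the number of accepted steps. As is usual for trust region methods [4], we compare
$$\min\{\delta_0,\delta_*\}\le\delta_N\le\delta_0\gamma_1^{N_a}\gamma_3^{N-N_a}$$
and obtain
$$N=O\big(N_a+\Lambda_0+\log(1/p_0)\big).\tag{3.5}$$

*Accepted steps.* Call an accepted step of phase $j$ *contracting* if $\lambda_k\le2^j/(4H)$. By Lemma 3.3, such a step lowers $E$ by at least $E(\pi_k)/H-\lambda_k>2^j/(4H)$. Each phase therefore has at most $4H$ contracting steps.

Any other accepted step of phase $j$ raises $\eta$ by at least $\beta_0\lambda_k\delta_k>\beta_02^j\delta_k/(4H)$. From the start of the phase, $\eta$ can rise by at most $2^j$. So in each phase
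$$\sum_{k\text{ accepted, not contracting}}\delta_k\le\frac{4H}{\beta_0}.\tag{3.6}$$
Lemma 3.5 and (3.5) now give
$$N=O(H\Phi/p_0+\Lambda_0).\tag{3.7}$$
Together with (3.4), this proves that $K$ is finite and satisfies bound 1.

*Jumps and expansions.* From now on let Assumption 1 hold. Call an accepted, noncontracting step $k$ a *jump* if $r_k<\beta_1$ or iteration $k-1$ was rejected. Otherwise call it an *expansion*. Let $J$ be the number of jumps, and put $\theta=\kappa/(4H)$.

By Lemma 3.6, a jump in phase $j$ raises the value of some state by more than $\theta2^j$. Charge the jump to that state. Values never decrease, and they can rise by at most $2^j$ from the start of the phase. A state is thus charged at most $1/\theta$ times per phase. By Lemma 3.7, it is charged in at most $8q^T/\theta$ phases. Hence
$$J\le\frac n\theta\min\Big\{\Phi,\ \frac{8q^T}\theta\Big\}.\tag{3.8}$$

An expansion never directly follows a rejection. A maximal block of consecutive expansions therefore starts at $k=0$, after a contracting step, or after a jump. There are at most $1+4H\Phi+J$ such blocks, and within a block each step multiplies the radius by $\gamma_1$.

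Fix $t\ge p_0$ and count the expansions according to their radius:

- There are $O(\Lambda_0)$ with $\delta_k<\delta_*$, by Lemma 3.5.
- Each block has $O(\log(2t/p_0))$ with $\delta_*\le\delta_k\le t$.
- Each phase has $O(H/t)$ with $\delta_k>t$, by (3.6).

Adding the contracting steps and the jumps, and using (3.5), we get
$$N=O\Big((H\Phi+J)\log\frac{2t}{p_0}+\frac{H\Phi}t+\log\frac1{p_0}+\Lambda_0\Big).\tag{3.9}$$

Take $t=1/n$ and use $J=O(nH\Phi)$. Since $\log(1/p_0)=\log n+\log(1/(np_0))$, we find
$$N=O\Big(nH\Phi\log\frac2{np_0}+\Lambda_0\Big).\tag{3.10}$$
With (3.4), this is bound 2. For bound 3, take $t=1$. By (3.8), (3.4) and $m\le nq$, both $J$ and $H\Phi$ are $O(nH^2q^T)$.

Finally, the iterations with $E(\pi_k)>\epsilon E(\pi_0)$ form an initial segment that meets $O(\log(2/\epsilon))$ phases. Applying (3.7) and (3.10) to this segment proves the last claim. ∎

At termination, $\mathbb A^*_{\pi_K}=0$ and $\eta(\pi_K)$ is optimal. Bound 1 therefore implies both conclusions of the main theorem of [18], with no further hypothesis. For uniform $\rho_0$ and $\delta_0=1$, it gives $O(nmH\log(2H))$ iterations, the order of Scherrer's bound for the simplex method.

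## 4. Worst-Case Instances

We use two facts throughout. By Lemma 3.2, every exact solution removes mass from the pairs of positive gain in order of decreasing gain, until the radius or these pairs are exhausted. By (2.2), a step has ratio one if the states it changes keep their visitation frequencies.

In each construction, $z$ is an absorbing state with reward zero, and all unassigned transition probability leads to $z$.

### 4.1. Two Actions per State

The first instance makes the radius fall to order $p_0$ and climb back $\Omega(n)$ times, whichever exact solver is used.

**Theorem 4.1.** *For every $\gamma\in(0,1)$ there is a constant $c>0$, depending on $\gamma$ and the parameters, with the following property. Let $n\ge5$, $0<p\le c/n$ and $\delta_0\ge1/n$. Then there are an MDP with $n$ states, two actions per state and $p_0=p$, and a policy $\pi_0$, such that every run of Algorithm 1 has*
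$$K\ge c\,n\log\frac1{np}.$$

*Proof.* Put
$$\varepsilon=\frac{\beta_0}4,\qquad\zeta=\varepsilon\gamma p,\qquad c_j=\zeta^{2j},\qquad R=\frac{\gamma_1-1}{2\gamma_1n}.$$
For $1\le j\le\lfloor(n-2)/3\rfloor$, block $j$ consists of three states $d_j,u_j,h_j$. In these states, action 1 has reward zero and leads to $z$. Action 0, which $\pi_0$ uses everywhere, is given by the following table.

| State | Reward | Successor | Initial probability | Initial gain |
|---|---|---|---|---|
| $d_j$ | $-c_j$ | $z$ | $\varepsilon X_j$ | $c_j$ |
| $u_j$ | $(1-\varepsilon)\gamma c_j$ | $d_j$ | $U_j=(1-\varepsilon)X_j/\gamma$ | $\varepsilon\gamma c_j$ |
| $h_j$ | $-\zeta c_j$ | $z$ | $Y_j$ | $\zeta c_j$ |

The other states, of which there are two to four including $z$, are absorbing with reward zero. Each of them except $z$ has initial probability $p$, and $z$ receives what is left.

The initial gains decrease strictly in the order $d_1,u_1,h_1,d_2,\dots$. While $u_j$ uses action 0, the visitation frequency of $d_j$ is $X_j$. Once $d_j$ has switched to action 1, action 0 is greedy at $u_j$, and action 1 there has gain $(1-\varepsilon)\gamma c_j>\zeta c_j$.

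We choose $X_j$ and $Y_j$ inductively. Stage $j$ starts with the earlier blocks optimal, the other blocks unchanged, and a radius $\delta\ge R$. This holds for $j=1$. The decisions in stage $j$ will not depend on the probabilities chosen for later blocks.

Let $X_j$ be the term of $\delta,\gamma_3\delta,\gamma_3^2\delta,\dots$ that lies in $[p/\varepsilon,\ p/(\varepsilon\gamma_3))$. It exists when $c$ is small. Then $X_j+U_j\le C_1p$, where $C_1=2/(\varepsilon\gamma\gamma_3)$.

A trial step of radius at least $X_j+U_j$ switches both $d_j$ and $u_j$ completely, so $\operatorname{pred}\ge c_jX_j$. Under the trial policy, $d_j$ has visitation frequency $\varepsilon X_j$. At every state other than $d_j$ and $u_j$ we have $b_{\tilde\pi}\le\zeta c_j$, and a trajectory visits at most two nonabsorbing states. Hence
$$\operatorname{ared}\le c_j(\varepsilon X_j+\varepsilon\gamma U_j+2\zeta)\le3\varepsilon c_jX_j,$$
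and the step is rejected. A step of radius $X_j$ changes only $d_j$ and has ratio one.

The first accepted radius therefore lies in $[X_j,X_j+U_j)$. That step switches $d_j$ and moves a mass $t\in[0,U_j)$ at $u_j$. The next radius $\delta'$ is at most $\gamma_1C_1p$, which is below $R$ for small $c$. Let $i$ be the least integer with $\gamma_1^i\delta'\ge R$, and set
$$Y_j=\delta'(1+\gamma_1+\dots+\gamma_1^{i-1})-t.$$
For small $c$ we have $p\le Y_j\le\gamma_1R/(\gamma_1-1)=1/(2n)$.

No transition enters $u_j$ or $h_j$, so steps that change only these states have ratio one. The next $i$ steps thus have total radius $t+Y_j$. They undo the move at $u_j$, switch $h_j$, and leave the later blocks unchanged. Stage $j+1$ then starts as required.

For small $c$, the blocks have total initial probability at most $1/2$, and every state has probability at least $p$. Each stage takes at least $i\ge\log_{\gamma_1}(R/(\gamma_1C_1p))$ iterations. Summing over the stages and decreasing $c$ if necessary proves the bound. ∎

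Fix $\gamma$, $q\ge2$ and $\delta_0$, and let Assumption 1 hold. For large $n$ and $p_0\le n^{-2}$, Theorems 3.8 and 4.1 show that the worst-case iteration count is $\Theta(n\log(1/p_0))$, with constants depending on the fixed quantities.

### 4.2. General Action Sets

When a few states have many actions, the other states can be made to repeat their work $\Omega(m)$ times. The next theorem shows that bound 2 is tight jointly in $n$, $m$ and $p_0$.

**Theorem 4.2.** *There is a discount factor $\gamma$, depending only on the parameters, with the following property. Let $n$ be sufficiently large, $m\ge4n$, and $2^{-n/2}\le p\le m^{-3}$. Then there is an MDP with $n$ states, $m$ pairs and $p_0=p$ on which some run of Algorithm 1, with the sorting rule and $\delta_0=\Theta(1/m)$, has*
$$K=\Omega\big(nm\log(1/p)\big).$$

*Proof.* Put
$$\varepsilon=\frac{\beta_0}{10},\qquad C=8\gamma_1^5,\qquad\varphi=\frac\varepsilon{4C},\qquad\gamma=1-\frac\varphi2,$$
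$$M=\Big\lfloor\frac m4\Big\rfloor,\qquad\zeta=\frac1{4M},\qquad\alpha_j=\varphi\Big(1-\frac j{2M}\Big).$$
Let $c_1>0$ be a small constant, fixed at the end. Choose the integer $I$ so that $B=2^Ip/\varepsilon$ lies in $(c_1/M,\,2c_1/M]$, and put $N=n-I-5$. For large $n$ we have
$$1\le I\le n/2,\qquad N\ge n/3,\qquad(N+2)p\le\varepsilon B/2,\qquad Hp\le B.$$

*The MDP.* Besides $z$, there are the following states.

- Two *hubs* $v_0,v_1$ have initial probability $p$ each. For $0\le j\le M$, the hub $v_{j\bmod2}$ has an action $j$ with reward $-\alpha_j\zeta^j$, which returns to that hub with probability $(1-\alpha_j)/\gamma$.
- A state $f$ has initial probability $1/2$. It has one action of reward zero, and actions $j=0,\dots,M-2$ of reward $-\varphi\zeta^j$. Under $\pi_0$, action $j$ has a mass $F_j$ chosen below, and the zero-reward action has the rest.
- The *followers* are $h$ and the *loops* $\ell_1,\dots,\ell_N,\ell'_1,\dots,\ell'_I$. Their initial probabilities are $\varepsilon B/2$ for $h$, $p$ for each $\ell_i$, and $2^{i-1}p$ for $\ell'_i$.

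Every follower has two actions, both of reward zero. Action 1 leads to $v_1$ with probability $1/2$. At $h$, action 0 leads to $v_0$ with probability $1/2$. At a loop, action 0 stays in place with probability $(1-\varepsilon)/\gamma$ and leads to $v_0$ with probability $\varepsilon/2$. These two probabilities sum to at most one, since $\gamma\ge1-\varepsilon/2$.

The hubs and followers have total initial probability at most $2\varepsilon B$. The followers thus have total visitation frequency at most $2B$ under any policy. The state $z$ takes the remaining initial probability. We have used $2M+2n-6\le m$ pairs, and we duplicate the action at $z$ to reach $m$.

*Stages and gains.* We run stages $j=0,\dots,M-2$. At the start of stage $j$:

- the hubs use actions $j$ and $j+1$;
- all followers use action $j\bmod2$;
- the actions $0,\dots,j-1$ of $f$ have been emptied, and its actions $j,\dots,M-2$ are untouched;
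- the radius is at most $CB$ for even $j$, and at most $4\gamma_1^3B$ for odd $j$.

We choose $\pi_0$ accordingly and take $\delta_0=B$. The hubs will change only in the last step of a stage.

A hub that uses action $j$ has value $-\zeta^j$, and the advantage of its action $i$ is $\alpha_i(\zeta^j-\zeta^i)$. For $i\ge j+4$ we have $\alpha_i/\alpha_{j+2}\le1-1/M<1-\zeta^2$. So its only greedy action is $j+2$, and action $j$ has gain
$$\alpha_{j+2}(1-\zeta^2)\zeta^j\in(\varphi\zeta^{j+1},\ \varphi\zeta^j).$$

Let $w_i=\gamma V(v_i)/2$ and $G=|w_1-w_0|=\gamma(1-\zeta)\zeta^j/2\ge\zeta^j/4$. At $h$ we have $Q(h,1)-Q(h,0)=w_1-w_0$. At a loop $\ell$ we have $Q(\ell,1)=w_1$ and $Q(\ell,0)=(1-\varepsilon)V(\ell)+\varepsilon w_0$. If $\ell$ plays action 1 with probability $y$, solving for $V(\ell)$ gives
$$Q(\ell,1)-Q(\ell,0)=\frac{\varepsilon(w_1-w_0)}{\varepsilon+(1-\varepsilon)y}.$$
Action $j\bmod2$ of every follower thus has gain in $[\varepsilon G,G]$, and $\varepsilon G>\varphi\zeta^j$.

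Among the pairs of positive mass, the sorted list in stage $j$ therefore starts with the followers. Next comes action $j$ of $f$, and then action $j$ of the hub. All other such pairs have gain at most $\varphi\zeta^{j+1}$.

*The slow part of an even stage.* For even $j$, action 0 has gain exactly $G$ at $h$ and at every unchanged loop. An unchanged loop $\ell$ has visitation frequency $\rho_0(\ell)/\varepsilon$. Put
$$\tau=\frac{(\gamma_1-1)\varepsilon B}{2\gamma_1N}.$$
For large $n$ we have $\gamma_1p/\varepsilon<\tau\le B/\gamma_1$. We perform rounds $i=1,\dots,N$, each consisting of a descent and an ascent.

In the descent, order the ties so that the list begins with $\ell_i,\ell'_1,\dots,\ell'_I$. These loops have total mass $B$, and each one after the first has the same mass as all its predecessors together. A step of radius $\delta\in[p/\varepsilon,B]$ thus touches loops of total initial probability at most $2\varepsilon\delta$. Only their values change, each by at most $G$, while $\operatorname{pred}=\delta G$. The ratio is at most $2\varepsilon$, so the step is rejected.

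For $\delta\in(B,CB]$ we have $\operatorname{pred}\ge BG$. All rewards are nonpositive, so the value of a hub or a follower can rise by at most $\zeta^j\le4G$. The state $f$ contributes at most $\delta\varphi\zeta^j$ to the actual increase. Whatever the masses $F_0,F_1,\dots$ are,
$$\operatorname{ared}\le8\varepsilon BG+4C\varphi BG=9\varepsilon BG,$$
and this step is rejected too. The descent ends with the first accepted step, which exists by Lemma 3.5. Its radius is below $p/\varepsilon$, so it changes only $\ell_i$.

In the ascent, put $h$ first in the list for as long as the radius is below $\tau$. These steps have ratio one. They move a total mass of at most $\gamma_1\tau/(\gamma_1-1)=\varepsilon B/(2N)$, so the mass at $h$ suffices for all $N$ rounds. The ascent ends with a radius of at most $\gamma_1\tau\le B$. Since $\tau=\Omega(m^{-2})$ and $p\le m^{-3}$, its length is at least
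$$\log_{\gamma_1}\frac{\varepsilon\tau}{\gamma_1p}=\Omega(\log(1/p)).$$

*Closing a stage.* Let $R_j=2\gamma_1B$ for even $j$ and $R_j=4\gamma_1^3B$ for odd $j$. After the rounds of an even stage, or at the start of an odd stage, the radius is at most $R_j$. Continue with any order of ties until every follower uses action $(j+1)\bmod2$.

An accepted step of radius at least $2B$ completes this task, so all these iterations have radius at most $R_j$. They are therefore the same for every choice of $F_j\ge R_j$, and they do not reach the hubs. There are finitely many of them by Theorem 3.8. The last one removes a mass $t\le R_j$ from action $j$ of $f$ and leaves a radius $\delta'\le\gamma_1R_j$.

No follower now leads to $v_{j\bmod2}$, so this hub has visitation frequency $p/\alpha_j\le Hp\le R_j$. Let $i\ge0$ be the least integer with $\gamma_1^i\delta'\ge2R_j$, and set
$$F_j=t+\delta'(1+\gamma_1+\dots+\gamma_1^i)-p/\alpha_j.$$
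Then $R_j\le F_j=O(B)$.

The next $i$ steps change only $f$ and have ratio one. The step after them empties action $j$ of $f$, switches the hub completely to action $j+2$, and uses up the radius exactly. Its ratio is at least one by (2.2), because the visitation frequency of the hub rises to $p/\alpha_{j+2}$. The new radius is at most $2\gamma_1^2R_j$, so all conditions for the start of stage $j+1$ hold.

The constant in $F_j=O(B)$ depends only on $\gamma_1$. We may thus fix $c_1$ so small that $\sum_jF_j\le1/2$ and $2\varepsilon B\le1/4$. Then $\pi_0$ and $\rho_0$ are well defined, and $p_0=p$. There are $\Omega(m)$ even stages, each with $\Omega(n)$ ascents of length $\Omega(\log(1/p))$. ∎

### 4.3. The Role of Assumption 1

If the steps are not nested, or if $\gamma_3<\beta_0$, the dependence on $p_0$ in bound 1 can be attained with three states.

**Theorem 4.3.** *Let $\sigma=0$, or let $\sigma=\gamma_3$ in the case $\gamma_3<\beta_0$. Suppose that $H\ge\gamma_1/(\beta_0-\sigma)$. For all sufficiently small $p$, there is a three-state MDP with $p_0=p$ on which some run of Algorithm 1, with $\delta_0=p/(\beta_0-\sigma)$, has*
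$$K\ge\frac{\beta_0-\sigma}{4p}.$$
*For $\sigma=\gamma_3$, the trial steps of this run are nested.*

*Proof.* The states are $h$, $\ell$ and $z$, with initial probabilities $1/2$, $p$ and $1/2-p$. Action 1 has reward zero and leads to $z$. At $h$, action 0 has reward $-1$ and leads to $z$. At $\ell$, action 0 has reward $-(1-\gamma)$ and stays at $\ell$. Start with action 0 everywhere. While $\ell$ is unchanged, action 0 has gain one at both $h$ and $\ell$, and its mass at $\ell$ is $Hp$.

Put $\tau=\delta_0$, and take $p$ so small that $\gamma_1\tau\le1/4$. Use the following rule for as long as $(h,0)$ has mass at least $1/4$.

- If $\delta\le\tau$, move the mass $\delta$ at $h$. The ratio is one.
- If $\delta>\tau$, move $\sigma\delta$ at $h$ and $(1-\sigma)\delta$ at $\ell$. Then $\operatorname{pred}=\delta$ and $\operatorname{ared}\le\sigma\delta+p<\beta_0\delta$, so the step is rejected.

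The radius never exceeds $\gamma_1\tau\le\min\{Hp,1/4\}$, so these steps are exact solutions of (3.1). For $\sigma=\gamma_3$ they are nested. Indeed, the step after a rejection is either a scaled copy of the rejected step or exactly its part at $h$.

Each iteration lowers the mass of $(h,0)$ by at most $\tau$. Hence $\pi_k$ is not optimal for any $k\le1/(4\tau)$. Once this mass is below $1/4$, the run can be completed with the sorting rule. ∎

## 5. Conclusion

The total variation trust region method of [18] is a finite algorithm, and its iteration count is bounded independently of the rewards and the transition probabilities. With nested steps and $\gamma_3>\beta_0$, rare initial states cost only a logarithmic factor. For a fixed discount factor, and in the ranges of Section 4, the worst case is $\Theta(nm\log(1/p_0))$ for general action sets and $\Theta(n\log(1/p_0))$ for bounded ones. Without these conditions, the cost can be of order $1/p_0$. The sharp dependence on the horizon, and corresponding bounds with sampled evaluations, are not settled here.
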